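# Nonparametric deconvolution from rounded data under noise with analytic tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rounding a noisy measurement is often modelled as adding an independent uniform error. We study the rounded data themselves, with a fixed rounding step and known noise, when the target density has a finite left endpoint and Sobolev smoothness β. Suppose that each tail of the noise density is bounded and analytic in a sector, up to a sub-Gaussian remainder. We prove that the minimax mean integrated squared error on a compact interval is then at least of order $(\log n)^{-\beta}$. An estimator that does not use β attains this order when the left tail has one of three forms. These cover Student, logistic and normal noise, symmetric gamma noise with non-integer shape, and their sums with bounded errors. Thus these laws share one minimax rate, although some are ordinary smooth and others supersmooth. Under Laplace noise the target is not identifiable, while some noise with irregular tails permits a polynomial rate. The bounds extend to errors-in-variables regression with bounded responses.

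**Keywords:** deconvolution; dither; errors-in-variables regression; minimax rate; quantization; spectral factorization.

**AMS subject classification:** 62G07, 62G08, 62G20.

## 1 Introduction

We consider estimation of a curve from measurements that are first disturbed by noise and then rounded. Instruments of this kind are a main motivation for work on deconvolution with Fourier-oscillating errors, where rounding is represented by an independent uniform error. In that model, Delaigle and Meister (2011) showed that a finite left endpoint of the target restores the classical rates, which are governed by the smoothness of the noise. An actual rounding error, however, is a function of the value being rounded. The data lie on a lattice, and it is not clear that they reveal anything about the target within a cell.

In this paper we show that they can, at a rate unrelated to the usual classification of errors. When the target is only known to have a finite left endpoint, no noise with analytic tails allows a finer resolution than order $(\log n)^{-1/2}$. This is our main result. The limit is reached by noises as different as the normal, the Cauchy and certain ordinary smooth gamma laws. Section 2 gives the model, the conditions and the estimator, and Section 3 treats regression. The results are stated in Section 4 and proved in Section 5.

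## 2 Density deconvolution

We take the rounding step as the unit of measurement. The data are
$$W_j=\text{the integer nearest to }X_j+V_j,\qquad j=1,\dots,n, \tag{2.1}$$
where $X_j\sim f_X$, $V_j\sim f_V$, the density $f_V$ is known, and all variables are independent. We estimate $f_X$ on a fixed interval $[a,b]$, $a<b$. As in Delaigle and Meister (2011), $a$ is known and $f_X$ belongs to
$$\mathcal F_{\beta,\Lambda}=\Big\{\text{densities } f\text{ supported on }[a,\infty):\ \|f\|_\beta^2=\int|f^{\rm ft}(t)|^2(1+|t|^{2\beta})\,dt\le\Lambda\Big\},$$
where $\beta,\Lambda>0$ and $f^{\rm ft}$ is the Fourier transform of $f$. For a finite signed measure μ, or its density, put
$$\pi_k(\mu)=\int p(x-k)\,d\mu(x),\qquad p(x)=P(|x+V|\le 1/2).$$
Then $P(W=k)=\pi_k(f_X)=(f_X*f_V*f_U)(k)$, where $U$ is uniform on $[-1/2,1/2]$.

### 2.1 The additive model

If one observes $X+V+U$ with $U$ independent, then $f_X*f_V*f_U$ can be estimated everywhere, and not only at the integers. This model is exact under subtractive dither, where a known uniform offset is added before rounding and removed afterwards (Gray and Stockham (1993)).

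For errors whose characteristic function has no zeros, the rates are polynomial in the ordinary smooth case and logarithmic in the supersmooth case (Carroll and Hall (1988), Fan (1991)). The zeros caused by $U$ can slow them down (Hall and Meister (2007)). Building on Groeneboom and Jongbloed (2003), Delaigle and Meister (2011) avoided this loss on $\mathcal F_{\beta,\Lambda}$. For $V$ ordinary smooth of order α, their rate is $n^{-2\beta/(2\beta+2\alpha+3)}$. Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) replaced the endpoint by tail conditions. None of these results applies to (2.1).

### 2.2 Rounded data

Classical quantization theory recovers a density from rounded data when it is suitably band-limited (Widrow and Kollár (2008)), which excludes a finite endpoint. Noise added before rounding can make certain moments recoverable (Wannamaker et al. (2000)). Hall (1982) studied the effect of rounding on kernel estimators, and Rásonyi (2016) the identification of location and scale.

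Model (2.1) is a discrete mixture. Roueff and Rydén (2005) obtained logarithmic rates for mixtures of power series distributions by means of orthogonal polynomials. Normal noise has a similar structure, since Gaussian translates lead to a moment problem (compare Zalik (1978)). General noise has no such structure. For the lower bound we assume only the following.

**(T)** For some $R,\eta>0$ and all $x>R$, we have $f_V(\pm x)=\varphi_\pm(x)+O(e^{-\eta x^2})$, where $\varphi_\pm$ are analytic and bounded in $\{|z|>R,\ |\arg z|<\eta\}$.

Condition (T) holds for all compactly supported densities and for the normal, Student, symmetric stable, logistic, Laplace, exponential power, gamma, lognormal and Gumbel laws. It is preserved by finite mixing and by adding an independent bounded variable.

For the upper bound we need a condition on the left tail only.

**(L)** $V=V_0+V_1$, where $V_1$ is bounded and independent of $V_0$. For some $R>0$ and all $x>R$, one of the following holds.

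* **(L1)** $f_{V_0}(-x)=e^{-\kappa x}\varphi(x)$, where $\kappa\ge0$ and φ is not a polynomial. For some $\eta>0$, φ continues analytically to $\{|z|>R,\ |\arg z|<\pi+\eta\}$ on the Riemann surface of the logarithm. There it is $O(|z|^{p_0})$ for some $p_0\ge0$, with $p_0=0$ if $\kappa=0$.
* **(L2)** $f_{V_0}(-x)=\sum_{j\ge0}c_je^{-(\kappa+\gamma j)x}$, where $\kappa,\gamma>0$ and $|c_j|\ge e^{-Cj^2}$ for some $C$ and all $j\ge1$.
* **(L3)** $f_{V_0}(-x)=\kappa e^{-\gamma x^2}$, where $\kappa,\gamma>0$.

**Example 1.** The following laws satisfy both (T) and (L).

* Condition (L1) holds with $\kappa=0$ for all Student laws and for symmetric stable laws of index less than one.
* It holds with $\kappa=1$ for the symmetric gamma law, $f_V^{\rm ft}(t)=(1+t^2)^{-\alpha/2}$, when $\alpha/2>0$ is not an integer. Here $\varphi(z)$ is a multiple of $z^{(\alpha-1)/2}e^zK_{(\alpha-1)/2}(z)$, with $K$ the modified Bessel function. It is asymptotic to a multiple of $z^{\alpha/2-1}$ in $|\arg z|\le5\pi/4$.
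* Condition (L2) covers the logistic, hyperbolic secant and log-gamma laws, and (L3) covers the normal law.

Adding uniform variables to any of these gives Fourier-oscillating examples.

### 2.3 The estimation procedure

Let $\hat\pi_k$ be the proportion of observations equal to $k$. First choose, measurably, a sub-probability measure $\hat\mu$ on $[a,\infty)$ that minimizes $\sup_k|\pi_k(\mu)-\hat\pi_k|$ to within $1/n$. Then put
$$\hat f_X(x)=\int K_T(x-y)\,d\hat\mu(y),\qquad K_T(u)=\frac{\sin Tu}{\pi u}\,e^{-Tu^2/2}. \tag{2.2}$$
The only smoothing parameter is the bandwidth $1/T$.

## 3 Errors-in-variables regression

Suppose that we observe i.i.d. pairs $(W_j,Y_j)$, where $0\le Y_j\le1$ and $V_j$ is independent of $(X_j,Y_j)$. The target is $g(x)=E(Y\mid X=x)$.

With $f_1=gf_X$, the statistic $n^{-1}\sum_jY_j1_{\{W_j=k\}}$ has mean $\pi_k(f_1)$. Using it in place of $\hat\pi_k$ in Section 2.3 gives an estimator $\hat f_1$. We let $\hat g(x)$ be the smallest minimizer of $|\hat f_1(x)-t\hat f_X(x)|$ over $t\in[0,1]$.

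## 4 Asymptotic properties

### 4.1 Density estimation

Write
$$\mathcal R_n=\inf_{\tilde f}\ \sup_{f_X\in\mathcal F_{\beta,\Lambda}}E\int_a^b|\tilde f-f_X|^2,$$
where the infimum is over all estimators based on (2.1).

**Theorem 4.1.** *Under (T), for all $\beta,\Lambda>0$,*
$$\liminf_{n\to\infty}\,(\log n)^\beta\,\mathcal R_n>0 .$$

**Theorem 4.2.** *Under (L), there is $c_*>0$, depending only on $f_V$, $a$ and $b$, with the following property. If $T=c\sqrt{\log n}$ with $0<c\le c_*$, then for all $\beta,\Lambda>0$,*
$$\sup_{f_X\in\mathcal F_{\beta,\Lambda}}E\int_a^b|\hat f_X-f_X|^2=O\{(\log n)^{-\beta}\}.$$

Consequently, under (T) and (L),
$$\mathcal R_n\asymp(\log n)^{-\beta},$$
and the estimator (2.2) is rate-adaptive.

**Remark 1.** *(Nature of the lower bound).* Under normal noise, a bounded target sends data to about $\sqrt{\log n}$ cells, and this count explains the rate. Under exponential tails the number of cells is of order $\log n$, and under Student tails it is a power of $n$. Theorem 4.1 says that the additional cells do not improve the rate. Its proof uses perturbations that extend a distance of order $\log n$ to the right, so we do not claim it for targets with a known right endpoint.

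**Remark 2.** *(The exception in (L1)).* Suppose that each tail of $f_V$ is a polynomial, possibly zero, times an exponential. Then the functions $p(\cdot-k)$ span a finite-dimensional space on $[a,b]$. Some smooth $\xi\ne0$ supported in $(a,b)$ is orthogonal to all of them, and hence to their sum, 1. Thus $f_X$ is not identifiable and $\mathcal R_n$ does not tend to zero. This covers uniform and Laplace noise.

For symmetric gamma noise the answer is therefore complete. Consistency over the class is impossible if $\alpha/2$ is an integer, and $\mathcal R_n\asymp(\log n)^{-\beta}$ otherwise. In both cases the additive model has a polynomial rate.

**Remark 3.** We do not determine the constants, including $c_*$. For laws that satisfy (T) but not (L), such as symmetric stable laws of index in $(1,2)$, we prove only the lower bound.

Some regularity of the tails is necessary in Theorem 4.1.

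**Proposition 4.3.** *There is a noise density with finite variance for which $\mathcal R_n=O(n^{-\min(\beta,1)/36})$.*

### 4.2 Regression

Let $\mathcal G$ be the class of laws of $(X,Y)$ with $0\le Y\le1$, $f_X\in\mathcal F_{\beta,\Lambda}$ and $\|gf_X\|_\beta^2\le\Lambda$.

**Theorem 4.4.** *Consider the risk $\sup_{\mathcal G}E\int_a^b|\tilde g-g|^2f_X^2$. Under (T), its infimum over all estimators $\tilde g$ is at least a positive multiple of $(\log n)^{-\beta}$ for large $n$. Under (L), with $T$ as in Theorem 4.2, the risk of $\hat g$ is $O\{(\log n)^{-\beta}\}$.*

## 5 Proofs

Replacing $X$ by $X-a$ and $V$ by $V+a$ preserves (T) and (L), so we take $[a,b]=[0,L]$. The letters $C,c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the Hilbert–Schmidt norm of a matrix. Besides elementary facts about harmonic measure, we use two published results.

**(F1)** *Matrix Fejér–Riesz theorem* (Rosenblum (1968)). A matrix trigonometric polynomial that is positive definite on $|\zeta|=1$ equals $\Phi\Phi^*$ there, where Φ is a matrix polynomial in ζ that is invertible for $|\zeta|\le1$.

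**(F2)** (Hörmander (1983), Theorem 4.1.9). Consider a sequence of subharmonic functions on a connected open set, bounded above uniformly on compact sets. Either it tends to $-\infty$ uniformly on compact sets, or a subsequence converges in $L^1_{\rm loc}$.

### 5.1 The lower bound

The key lemma says that the cell probabilities carry only $O(\sqrt M)$ degrees of freedom near a suitable left endpoint, when they are known with accuracy $e^{-M}$. Its proof continues a family of norms into the complex plane by spectral factorization, a device familiar from complex interpolation (Coifman et al. (1982)).

Fix $\theta\in(0,1/2)$ and $C_0>0$. Let $\mathcal S$ be the union of the discs $|z-x|<\theta|x|$ over real $x$ with $|x|\ge C_0$. Let $q$ be a real measurable function with $\sum_k|q(x-k)|\le4$ for all $x$. Assume that $q=q_1+q_2$ on $\mathcal S\cap\mathbb R$, where $q_1$ is analytic in $\mathcal S$ and real on the real axis, and
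$$|q_1(z)|\le C_0|z|^{-2},\qquad |q_2(x)|\le C_0e^{-\theta x^2}. \tag{5.1}$$
For a finite set $\mathcal K\subset\mathbb Z$ and a positive integer $M$, put
$$m=\lceil\sqrt M\rceil,\qquad v(x)=(q(x-k))_{k\in\mathcal K},\qquad Q_y=e^{-2M}I+\int_y^{3M}v(x)v(x)^Tdx .$$

**Lemma 5.1.** *For $M\ge M_0$ there are an integer $j_0\in[0,2M]$ and a subspace $\mathcal H\subset\mathbb R^{\mathcal K}$ of codimension at most $C_1m$ such that*
$$|w^Tv(x)|\le e^{-m}(w^TQ_{j_0}w)^{1/2}\qquad\text{for } w\in\mathcal H,\ x\in[j_0,j_0+L].$$
*The constants $M_0$ and $C_1$ depend only on θ, $C_0$ and $L$.*

*Proof. Step 1: a determinant bound.* Let $|k|>12M/\theta$. By (5.1) and Cauchy's inequalities, $q(\cdot-k)$ is within $Ck^{-2}4^{-M}$ of a polynomial of degree less than $M$ on $[0,3M]$. Hence, on this interval, $v(x)$ stays within $C4^{-M}$ of a fixed subspace of dimension at most $CM$.

The matrix $G=\int_0^{3M}vv^T$ has trace at most $48M$. Its eigenvalues other than the $CM$ largest sum to at most $CM16^{-M}\le e^{-2M}$. Therefore
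$$\log\det(I+e^{2M}G)\le CM^2. \tag{5.2}$$

*Step 2: choice of a window.* Define
$$S_y=e^{-2M}I+\int_0^{3M}\min\{1,e^{m(x-y)}\}\,v(x)v(x)^Tdx,\qquad d(y)={\rm tr}\{S_y^{-1}(S_y-Q_y)\}.$$
Then $S_y\ge Q_y$ and $S_y'=-m(S_y-Q_y)$, so $(\log\det S_y)'=-m\,d(y)$. By (5.2), $m\int_0^{3M}d\le CM^2$. The interval $[M,2M]$ contains $\lfloor M/2m\rfloor$ non-overlapping intervals of length $2m$. One of them, $J=[y_0-m,y_0+m]$, satisfies
$$\int_Jd(y)\,dy\le Cm^2. \tag{5.3}$$

Now delete the coordinates with $|k-y_0|\le C_2m$, keeping the same notation. This restricts $w$ to a subspace of codimension $O(m)$. Bound (5.2) persists. So does (5.3), because $d(y)$ is the sum of the nonnegative form $S_y-Q_y$ over an $S_y$-orthonormal basis.

For $C_2$ large, (5.1) gives $v=v_1+v_2$ on $J$. Here $|v_2|\le e^{-2M}$, and $v_1$ is analytic near the disc $|z-y_0|\le m$, with $|v_1|\le C$ on that disc.

*Step 3: factorization.* Extend $S$ from $J$ by reflection to a Lipschitz function of period $4m$. The eigenvalues of $S_y^{-1}(S_y-Q_y)$ lie in $[0,1]$. Hence, integrating over a period,
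$$\int\|S^{-1/2}S'S^{-1/2}\|^2\le2m^2\int_Jd\le Cm^4 .$$
The Fejér means of $S$ converge uniformly, and their derivatives converge in $L^2$. So some Fejér mean $\tilde S$ satisfies $S/2\le\tilde S\le2S$ and the same bound $Cm^4$, with a larger $C$.

By (F1), $\tilde S=\Phi\Phi^*$ on $\mathbb R$, where $\Phi(z)$ is a polynomial in $\zeta=e^{i\pi z/2m}$, invertible for $|\zeta|\le1$. Let $B=\Phi^{-1}\,d\Phi/dz$. On $\mathbb R$ we have $B+B^*=\Phi^{-1}\tilde S'(\Phi^*)^{-1}$, which has the same norm as $\tilde S^{-1/2}\tilde S'\tilde S^{-1/2}$. The expansion of $B$ contains only positive powers of ζ, so $B$ and $B^*$ are orthogonal over a period. Parseval's identity gives
$$\int_J\|B(x+z)\|^2dx\le Cm^4\qquad\text{whenever }{\rm Im}\,z\ge0 .$$

Put $r=e(L+1)$. By this bound, (5.3) and Markov's inequality, there is $y$ with $|y-y_0|\le m/2$ such that, with $z_t=y+re^{it}$,
$$d(y)\le Cm,\qquad\int_0^\pi\|B(z_t)\|^2dt\le Cm^3. \tag{5.4}$$

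*Step 4: a bound for $F=\Phi^{-1}v_1$.* By the maximum principle in ζ, the operator norm of $\Phi^{-1}$ is at most $2e^M$. Thus $|F|\le Ce^M$ on the upper half-disc with diameter $J$.

On $J$ we have $|F|^2=v_1^T\tilde S^{-1}v_1\le4v^TS^{-1}v+1$. For integer $j$ and $x\in J\cap[j,j+1]$, we have $S_x\ge e^{-m}Q_j$. Moreover, by (5.2),
$$\int_j^{j+1}v^TQ_j^{-1}v\le{\rm tr}(I-e^{-2M}Q_j^{-1})\le\log\det(e^{2M}Q_j)\le CM^2 .$$
Hence $\int_J|F|^2\le e^{2m}$ for large $M$.

Seen from $z_t$, the arc of the half-disc has harmonic measure at most $C/m$. On $J$, harmonic measure has density at most $1/(\pi\,{\rm Im}\,z_t)$. Subharmonicity and Jensen's inequality give $\log|F(z_t)|^2\le CM/m+\log(1+e^{2m}/{\rm Im}\,z_t)$. Therefore
$$|F(z_t)|^2\le e^{Cm}/\sin t,\qquad0<t<\pi. \tag{5.5}$$

*Step 5: a bound for Φ.* Evaluate Φ and $B$ at $z_t$, and put
$$Z(t)=e^{-mt}\Phi\Phi^*,\qquad E(t)=z_t'B+(z_t'B)^*.$$
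Then $Z'=e^{-mt}\Phi(E-mI)\Phi^*$. Define $P(t)$ by
$$P(0)=Z(0),\qquad P'=e^{-mt}\Phi(E-mI)_+\Phi^*,$$
where the subscript denotes the positive part of a Hermitian matrix. The function $P$ is increasing and $P\ge Z$. Consequently
$$(\log\det P)'={\rm tr}(P^{-1}P')\le{\rm tr}(Z^{-1}P')={\rm tr}(E-mI)_+\le\|E\|^2/m .$$
By (5.4), $\log\det P(\pi)-\log\det P(0)\le Cm^2$. All eigenvalues of $P(0)^{-1}P(\pi)$ are at least 1, so at most $m$ of them exceed $e^{Cm}$.

Also $P(0)\le2S_{y+r}\le2S_y$, and $S_y\le2Q_y$ on a subspace of codimension at most $2d(y)\le Cm$. Intersecting these subspaces gives a real subspace of codimension at most $Cm$ on which
$$w^T\Phi(z_t)\Phi(z_t)^*w\le e^{Cm}\,w^TQ_yw,\qquad0\le t\le\pi. \tag{5.6}$$

*Step 6: conclusion.* Take $w$ in that subspace with $w^TQ_yw=1$, and let $\psi=w^Tv_1=w^T\Phi F$. By (5.5), (5.6) and conjugate symmetry, $|\psi(y+re^{it})|\le e^{Cm}|\sin t|^{-1/2}$ on the whole circle. This bound is integrable, so the $j$th Taylor coefficient of ψ at $y$ has modulus at most $e^{C_3m}r^{-j}$.

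Let $\mathcal H$ be the further subspace on which the coefficients with $j<(C_3+2)m$ vanish. There, $|\psi(x)|\le2e^{-2m}$ and $|w^Tv_2(x)|\le e^{-M}$ for $|x-y|\le L+1$. Taking $j_0=\lfloor y\rfloor$, so that $Q_{j_0}\ge Q_y$, proves the lemma. ■

**Proof of Theorem 4.1:** For a probability density χ supported in $[0,L]$, put
$$q(x)=\int\chi(s)\{p(x+s)-2p(x+s+L)+p(x+s+2L)\}\,ds .$$
Since $\sum_kp(x-k)=1$, we have $\sum_k|q(x-k)|\le4$. In (T) we may take $\varphi_\pm$ real on the real axis. By Cauchy's inequalities, a second difference of a function that is bounded and analytic in a sector is $O(|z|^{-2})$ in a smaller sector. Thus (5.1) holds, with constants that do not depend on χ.

Take $M=\lceil3\log n\rceil$, $\mathcal K=\{k:|k|\le n^2\}$ and $N=\lceil C_1m\rceil$, so that $N\asymp\sqrt{\log n}$. Let χ be a fixed smooth compactly supported density, rescaled to $[L/4,\ L/4+L/(8N)]$. Apply Lemma 5.1, and let $\mathcal H'$ be the $Q_{j_0}$-orthogonal complement of $\mathcal H$. Its dimension is at most $N$.

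Consider the step functions $u_0$ on $2N$ equal subintervals of $[j_0,j_0+L/2]$ that take values in $[-1,1]$ and satisfy $\int u_0\,w^Tv=0$ for all $w\in\mathcal H'$. They form a nonempty polytope. Choose a vertex. At least $N$ of its $2N$ values are $\pm1$.

By the lemma, the functional $w\mapsto\int u_0\,w^Tv$ has norm at most $Le^{-m}$ with respect to $Q_{j_0}$. So $\int u_0v=Q_{j_0}w_*$ for some $w_*$ with $w_*^TQ_{j_0}w_*\le L^2e^{-2m}$. The function $u=u_0-w_*^Tv\,1_{[j_0,3M]}$ then satisfies
$$\|u-u_0\|_2\le Le^{-m},\qquad\Big|\int uv\Big|=e^{-2M}|w_*|\le Ln^{-3}.$$
Using the Cauchy–Schwarz inequality for $|k|\le n^2$ and (5.1) for $|k|>n^2$, we obtain
$$\sum_{k\in\mathbb Z}\Big|\int u(x)q(x-k)\,dx\Big|\le Cn^{-2}. \tag{5.7}$$
Translate $u$ and $u_0$ to the left by the integer $j_0$. This leaves (5.7) unchanged. With $\xi_0=\chi*u$ and a small constant $\delta>0$, put
$$\xi=\delta N^{-\beta}\{\xi_0-2\xi_0(\cdot-L)+\xi_0(\cdot-2L)\}.$$
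This function has the following properties.

* It is supported in $[L/4,\ 3M+3L]$, has integral zero, and satisfies $\sum_k|\pi_k(\xi)|\le Cn^{-2}$ by (5.7).
* Since $|\chi^{\rm ft}(t)|^2(1+|t|^{2\beta})\le CN^{2\beta}$, we have $\|\xi\|_\beta^2\le\Lambda/4$ for δ small enough.
* The function $\chi*u_0$ is supported in $[0,L]$, is bounded by 1, and equals $\pm1$ on a set of measure at least $L/8$. Also $|\xi_0-\chi*u_0|\le C\sqrt Ne^{-m}$. Hence $\int_0^L\xi^2\ge cN^{-2\beta}$.

Let $f_*(x)=sx^{-2}e^{-s/x}$ for $x>0$, with $s$ fixed so large that $\|f_*\|_\beta^2\le\Lambda/4$. On $[L/4,3L]$, ξ tends to zero uniformly. On the rest of its support, $|\xi|\le C\sqrt Ne^{-m}=o(M^{-2})$. So $|\xi|\le f_*$ for large $n$, and $f_*\pm\xi\in\mathcal F_{\beta,\Lambda}$.

The laws of the sample under these two densities are at total variation distance $O(1/n)$. For any $\tilde f$, the average of the two losses is at least $\int_0^L\xi^2$. Therefore $\mathcal R_n\ge\{1-O(1/n)\}cN^{-2\beta}$. ■

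### 5.2 The upper bound

The first lemma is a quantitative form of the classical Blaschke product argument for Müntz's theorem.

**Lemma 5.2.** *Let $G$ be analytic with $|G|\le1$ in ${\rm Re}\,z>0$. Let $0<\lambda_1<\dots<\lambda_N$ satisfy $|\lambda_j-\lambda_k|\ge\tau\lambda_N|j-k|/N$ for some $\tau>0$. If $\delta=Ne^{4N/\tau}\max_j|G(\lambda_j)|\le1$, then*
$$|G(z)|\le\delta+2\exp\Big(-\sum_j\frac{2\lambda_j\,{\rm Re}\,z}{|z+\lambda_j|^2}\Big).$$

*Proof.* Let $b_j(z)=\prod_{k\ne j}(z-\lambda_k)/(z+\lambda_k)$. Then
$$|b_j(\lambda_j)|^{-1}\le\frac{(2N/\tau)^{N-1}}{(j-1)!\,(N-j)!}\le e^{4N/\tau}.$$
So $G_0=\sum_jG(\lambda_j)b_j/b_j(\lambda_j)$ is bounded by δ. The function $G-G_0$ is bounded by 2 and vanishes at every $\lambda_j$. Its modulus is therefore at most $2\prod_j|z-\lambda_j|/|z+\lambda_j|$. Finally, $|z-\lambda|^2/|z+\lambda|^2=1-4\lambda\,{\rm Re}\,z/|z+\lambda|^2$. ■

**Lemma 5.3.** *Under (L) there is a constant $D$ with the following property. If $T\ge D$, and ν is a signed measure on $[0,\infty)$ of total variation at most 2 with $\sup_k|\pi_k(\nu)|\le e^{-DT^2}$, then $|K_T*\nu|\le e^{-T}$ on $[0,L]$.*

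*Proof.* Take any sequence of triples $(D,T,\nu)$ that satisfy the hypotheses, with $D\to\infty$. It suffices to show that the conclusion eventually holds.

Write $\mathcal L\nu(s)=\int e^{-sy}d\nu(y)$. Call a sequence of analytic functions $G$ *negligible* if $T^{-1}\log|G(Ts)|\to-\infty$ uniformly on compact subsets of ${\rm Re}\,s>0$. For all sequences below, these subharmonic functions are bounded above on compact sets. Applying (F2) to each factor in turn gives a division rule: if $GH$ is negligible and $G$ has no negligible subsequence, then $H$ is negligible.

Let ω be the law of $V_1+U$. Adding an integer to $V_1$ only relabels the cells, so we may assume that ω is supported in $[0,\infty)$. With $\nu'=\nu*\omega$,
$$\pi_{-k}(\nu)=\int f_{V_0}(-k-y)\,d\nu'(y).$$
We first show that $\mathcal L\nu'$ is negligible in each case.

*Case (L1).* Put $G(z)=\int\varphi(z+y)e^{-\kappa y}d\nu'(y)$, using the principal branch of φ. This function is analytic and $O(|z|^{p_0})$ at distance more than $R$ from $(-\infty,0]$, and $G(k)=e^{\kappa k}\pi_{-k}(\nu)$ for $k>R$.

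Fix an integer $R_1>\sqrt R$. Then $G((R_1+w)^2)/(R_1+w)^{2p_0}$ is uniformly bounded in ${\rm Re}\,w>0$. Apply Lemma 5.2 to a constant multiple of it, with $\lambda_j=(R_1^2+j)^{1/2}-R_1$, $N=\lceil\sqrt D\,T^2\rceil$ and $\tau=1/4$. It follows that $|G|\le Ce^{-c\sqrt N}$ on each fixed compact part of the parabola $\Gamma=\{(R_1+1+it)^2:t\in\mathbb R\}$.

For ${\rm Re}\,s>0$ define $\rho(s)=\int_\Gamma\varphi(z)e^{sz}dz$. Moving the contour $\Gamma+y$ to Γ gives
$$\int_\Gamma G(z)e^{sz}dz=\rho(s)\,\mathcal L\nu'(s+\kappa). \tag{5.8}$$
For $s$ in a compact set, $|e^{Tsz}|\le e^{T(C-ct^2)}$ on Γ. Split the integral at an arbitrarily large fixed value of $|t|$. Since $\sqrt N/T\to\infty$, this shows that (5.8) is negligible. By the division rule, it remains to show that ρ has no negligible subsequence.

First, $\rho\not\equiv0$. Indeed, for an integer $j\ge p_0+2$, we have $\varphi^{(j)}(z)=O(|z|^{-2})$ as $z\to\infty$ in $|\arg z|\le\pi$. Integrating by parts and moving Γ to a vertical line shows that $(-s)^j\rho(s)/(2\pi i)$ is the inverse Laplace transform of $\varphi^{(j)}$. This is not zero, because φ is not a polynomial.

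Next, we may assume that $\eta\le\pi/2$. Deform Γ to the circle $|z|=R+1$ together with the rays $\arg z=\pm\pi$, and rotate this contour through angles smaller than η. This continues ρ to $|\arg s|\le(\pi+\eta)/2$, with $|\rho(s)|\le e^{C|s|}$ for $|s|\ge1$. Put $\sigma=1+\eta/\pi$ and $\tilde\rho(w)=\rho(2+w^\sigma)$. Then $\log|\tilde\rho(w)|\le C(1+|w|^\sigma)$ for ${\rm Re}\,w\ge0$.

Suppose that ρ is negligible along a subsequence. Then $\log|\tilde\rho|\le-AT$ on the segment $[T^{1/\sigma},2T^{1/\sigma}]$, with $A\to\infty$. Fix $w_0>0$ and work in the right half-disc of radius $3T^{1/\sigma}$. Since $\sigma>1$, the harmonic function with boundary values $C(1+|w|^\sigma)$ is $O(T^{1-1/\sigma})$ at $w_0$. By scaling and Hopf's lemma, the segment has harmonic measure at least $cT^{-1/\sigma}$ at $w_0$ in the slit half-disc. Hence
$$\log|\tilde\rho(w_0)|\le(C-cA)T^{1-1/\sigma}\to-\infty.$$
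As $w_0$ was arbitrary, $\rho\equiv0$, which is a contradiction.

*Case (L2).* Put $N=\lceil D^{1/4}T\rceil$ and $b_j=c_j\mathcal L\nu'(\kappa+\gamma j)$. Then $|b_j|\le e^{C(j+1)}$, and $e^{\kappa k}\pi_{-k}(\nu)=\sum_jb_je^{-\gamma jk}$ for large $k$.

Fix a large integer $A$, let $t=e^{-\gamma AN}$, and use $k=AN+l$ for $0\le l<2N$. Since $DT^2/N^2\to\infty$, the polynomial $\sum_{j<2N}b_jt^jx^j$ is eventually bounded by $e^{CN}t^{2N}$ at the points $x=e^{-\gamma l}$. These points are at least $ce^{-2\gamma N}$ apart. By Lagrange's formula, $|b_j|t^j\le e^{CN^2}t^{2N}$, with $C$ independent of $A$. Taking $A$ large gives
$$|\mathcal L\nu'(\kappa+\gamma j)|\le e^{-N^2},\qquad1\le j\le N.$$
Lemma 5.2 now yields $|\mathcal L\nu'(Ts)|\le e^{-N}+Ce^{-cT\log(N/T)}$ on compact sets. So $\mathcal L\nu'$ is negligible.

*Case (L3).* Let $d\nu''=e^{-\gamma y^2}d\nu'$. Then $\pi_{-k}(\nu)=\kappa e^{-\gamma k^2}\mathcal L\nu''(2\gamma k)$ for $k>R$. With $N$ as in the previous case, Lemma 5.2 shows in the same way that $\mathcal L\nu''$ is negligible.

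Expand $e^{\gamma y^2}$ to order $l=\lceil T\rceil$. For $s$ in a compact set,
$$\mathcal L\nu'(Ts)=\sum_{j<l}\frac{\gamma^j}{j!}(\mathcal L\nu'')^{(2j)}(Ts)+O(C^l/l!).$$
Apply Cauchy's inequalities on discs of radius $cT$. Since $\gamma^j(2j)!/\{j!\,(cT)^{2j}\}\le1$ for $j<l$ and large $T$, the sum is negligible. So is $\mathcal L\nu'$.

*Inversion.* We have $\mathcal L\nu'=\mathcal L\omega\cdot\mathcal L\nu$ and $\mathcal L\omega(T)\ge e^{-CT}$. By the division rule, $\mathcal L\nu$ is negligible. With $z=T+it$,
$$K_T*\nu(x)=\frac1{2\pi}\int e^{zx}\tilde K(z)\,\mathcal L\nu(z)\,dt,\qquad\tilde K(z)=\frac1{\sqrt{2\pi T}}\int_{-T}^Te^{(z-iu)^2/(2T)}du .$$
Here $|\tilde K(z)|\le\sqrt T\exp\{T/2-(|t|-T)_+^2/(2T)\}$. For $A$ large, depending on $L$, the range $|t|>AT$ contributes at most $e^{-2T}$ when $x\in[0,L]$. By negligibility, the range $|t|\le AT$ eventually does too. ■

**Proof of Theorem 4.2:** We have $E\sum_k\{\hat\pi_k-\pi_k(f_X)\}^2\le1/n$. So, outside an event of probability at most $n^{-1/2}$,
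$$\sup_k|\pi_k(\hat\mu)-\pi_k(f_X)|\le3n^{-1/4}.$$
Take $c_*=(5D)^{-1/2}$. For large $n$, Lemma 5.3 then gives $|\hat f_X-K_T*f_X|\le e^{-T}$ on $[0,L]$. On the exceptional event the loss is $O(T^2)$, because $|K_T|\le T$.

Finally, $K_T^{\rm ft}(t)$ is the probability that an $N(t,T)$ variable lies in $[-T,T]$. It belongs to $[0,1]$, and it is at least $1-2e^{-T/8}$ for $|t|\le T/2$. Parseval's identity gives $\|K_T*f_X-f_X\|_2^2=O(T^{-2\beta})$, uniformly over the class. ■

### 5.3 Remaining proofs

**Proof of Proposition 4.3:** Choose greedily an increasing sequence of positive integers $k_j\le j^3$ whose pairwise differences are all distinct. For $2^i\le j<2^{i+1}$, let $I_j$ run through the dyadic subintervals of $[0,1]$ of length $2^{-i}$. With probability $p_j\propto j^{-8}$, let $V$ be uniform on $1/2-k_j-I_j$. Then $EV^2<\infty$.

Let $F_X$ be the distribution function of $X$. The gaps $k_j-k_{j-1}$ tend to infinity. Hence, for large $j$ and integer $0\le l\le L+1$, the quantity $p_j^{-1}P(-k_j\le W\le-k_j+l)$ differs from the average of $F_X$ over $l+I_j$ by at most
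$$e_j=\sum_{j'>j}P\{|X-(k_{j'}-k_j)|\le L+2\}.$$
Since the differences are distinct, $\sum_je_j\le2L+5$.

For $2^i\le j<2^{i+1}$, define $\hat F$ on $l+I_j$ as the empirical version of this quantity, truncated to $[0,1]$. Then
$$E\int_0^{L+1}|\hat F-F_X|^2\le E\int_0^{L+1}|\hat F-F_X|\le C(2^{-i}+2^{8i}n^{-1/2}).$$
Take $2^i\asymp n^{1/18}$. The estimator $\{\hat F(x+h)-\hat F(x)\}/h$ has risk $O(h^{2\min(\beta,1)}+h^{-2}n^{-1/18})$, and $h=n^{-1/72}$ gives the result. ■

**Proof of Theorem 4.4:** The proof of Theorem 4.2 applies unchanged to $\hat f_1$. By the definition of $\hat g$,
$$|\hat g-g|f_X\le2|\hat f_1-f_1|+2|\hat f_X-f_X|,$$
which gives the upper bound.

For the lower bound, take $f_X=f_*$ and Bernoulli responses with $g=(1\pm\xi/f_*)/2$, where $f_*$ and ξ come from the proof of Theorem 4.1. Both laws belong to $\mathcal G$. The two laws of $(W,Y)$ are at total variation distance $\sum_k|\pi_k(\xi)|=O(n^{-2})$. For any estimator, the average of the two losses is at least $\int_0^L\xi^2/4\ge c(\log n)^{-\beta}$. ■
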